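# Selection of the Number of Principal Components: Sharp Consistency Conditions for the Variance of the Reconstruction Error with Many Sensors and Unequal Gaussian Noise

Claude

*Autonomous unpublished manuscript*

The variance of the reconstruction error (VRE) selects the number of principal components by predicting each sensor from the others. Its consistency theory, due to Valle, Li, and Qin, uses the exact covariance or correlation matrix and requires nearly equal noise eigenvalues. We remove both restrictions for $m\to\infty$ sensors and $N$ samples with $m/N\to c<1$. We assume independent Gaussian noise and a $q$-dimensional signal subspace on which every sensor has small leverage. Suppose that $c<3-2\sqrt2$ and that the $q$th correlation eigenvalue exceeds twice the largest standardized noise variance by a fixed factor. Then the correlation-based VRE has its global minimum at $q$ with probability tending to one, whatever the ratios of the noise variances. Neither constant can be improved. For equal noise and signals above the spectral detection threshold, we find the critical signal-to-noise ratio when $c<3-2\sqrt2$, and we show that the VRE retains a positive fraction of all components when $c>3-2\sqrt2$.

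## 1. Introduction

Process monitoring and sensor validation by principal component analysis (PCA) depend on the number of principal components (PCs) kept in the model. Qin and Dunia [1] proposed keeping the number for which the sensors are best reconstructed from one another. Their VRE criterion needs one eigendecomposition, no noise estimate, and no tuning constant. Valle, Li, and Qin [2] gave sufficient conditions for its minimum to fall at the true number $q$, and their case studies favored the correlation-based version.

Two gaps separate that theory from the use of the method. First, correlation scaling generally makes the noise variances unequal, while the conditions in ref 2 force the noise eigenvalues to agree to a relative error of about $1/m$. Second, the VRE is computed from the same sample that supplies the PCs, so it can reward chance correlations. The exact correlation matrix does not show this effect.

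This paper makes three contributions. Each assumes independent sensor noises and small leverages, and the sample results assume Gaussian noise and the limit in eq 2 below.

(1) For equal noise and signals above the detection threshold, we determine when the sample VRE is correct, too small, or too large, apart from the boundary cases. Overestimation begins at $m/N=3-2\sqrt2$, or about 5.83 samples per sensor.

(2) For arbitrary noise variances, we prove that the correlation-based VRE is consistent up to the same ratio $m/N$, provided that the weakest signal eigenvalue exceeds twice the largest noise variance by a fixed factor. This is the main result, and both of its constants are sharp.

(3) For the exact correlation matrix, we show that small leverage and the same signal condition make any condition on the spread of the noise unnecessary.

Section 2 defines the model and the criterion. Section 3 reviews earlier results. Section 4 states the theorems, Section 5 applies them to three cases, and Section 6 gives conclusions. The proofs are in the appendices.

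## 2. Process Model and the VRE Criterion

**2.1. Model and Notation.** The measurements are

$$x(k)=\bar x(k)+n(k)\in\mathbb R^m,\qquad k=1,\dots,N. \tag{1}$$

The noise vectors are independent $N(0,\Psi)$, with $\Psi=\mathrm{diag}(\sigma_1^2,\dots,\sigma_m^2)$ positive definite. Put $\sigma_{\max}=\max_i\sigma_i$. The noise-free values $\bar x(k)$ are treated as fixed, so no stationarity is needed. Their sample covariance matrix $\bar S$ has rank $q\ge1$ and smallest nonzero eigenvalue $\bar\lambda_q$.

The sample covariance matrix $\hat S$ of the measurements (centered, with divisor $N-1$) has expectation $S=\bar S+\Psi$. The eigenvalues of $S$ are $\lambda_1\ge\dots\ge\lambda_m$. The *maximum leverage* $\gamma$ is the largest diagonal entry of the orthogonal projector onto the range of $\bar S$.

The sample correlation matrix $\hat R$ does not depend on the units of the sensors. **For correlation-based PCA, all model quantities refer to the units in which $S_{ii}=1$.** Then $S$ is the correlation matrix $R$.

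We consider sequences of models with

$$m\to\infty,\qquad m/N\to c\in[0,1),\qquad q\,(q+\log m)\,\gamma\to0. \tag{2}$$

Always $\gamma\ge q/m$. When $\gamma=O(q/m)$, eq 2 permits any $q=o(m^{1/3})$. No upper bound is placed on the signal eigenvalues. We abbreviate "with probability tending to one" as whp.

**2.2. The Criterion.** Let $C$ be $\hat S$ or $\hat R$, with eigenvalues $d_1\ge\dots\ge d_m$ and orthonormal eigenvectors $v_j$. Let $\xi_i$ be the $i$th coordinate vector, and put

$$v_{ij}=\xi_i^Tv_j,\qquad Q_l=\sum_{j>l}v_jv_j^T,\qquad r_{il}=(Q_l)_{ii}.$$

The criterion of refs 1 and 2 is

$$u_{il}=\frac{\sum_{j>l}d_jv_{ij}^2}{r_{il}^2},\qquad \mathrm{VRE}(l)=\sum_{i=1}^m\frac{u_{il}}{C_{ii}}, \tag{3}$$

with $u_{il}=\infty$ if $r_{il}=0$. We write $\hat l$ for any minimizer over the full range $0\le l<m$.

For $k<l$ with $r_{il}>0$, put $\Delta=r_{ik}-r_{il}$ and $b=\sum_{k<j\le l}d_jv_{ij}^2$. Then $d_l\Delta\le b\le d_{k+1}\Delta$ and $r_{ik}^2u_{ik}=r_{il}^2u_{il}+b$. Hence

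$$u_{il}-u_{ik}=\frac{\Delta(r_{ik}+r_{il})u_{il}-b}{r_{ik}^2}=\frac{\Delta(r_{ik}+r_{il})u_{ik}-b}{r_{il}^2}. \tag{4}$$

## 3. Earlier Consistency Results

**3.1. The VRE on the Exact Matrix.** Let $C$ be replaced by $S$ or $R$. Theorem 1 of ref 2 shows that equal noise never leads to overestimation. For unequal noise, Theorem 2 of that paper and its proof give a minimum at $q$ when, for every sensor,

$$\lambda_m\ge\lambda_{q+1}\frac{r_{il}}{r_{iq}}\quad(l>q),\qquad \lambda_q\ge\lambda_{q+1}\Big(1+\frac{r_{il}}{r_{iq}}\Big)\quad(l<q). \tag{5}$$

Take $l=q+1$ in the first condition, multiply by $r_{iq}$, and sum over $i$. This gives

$$\lambda_{q+1}/\lambda_m\le1+1/(m-q-1). \tag{6}$$

Equation 4 and the bound $u_{il}\ge d_m/r_{il}$ show that $d_{q+1}\le2d_m$ would suffice instead. Even this relaxation limits the noise ratio to 2, and for sampled data with equal noise it reaches only $c\approx0.029$. Mnassri et al. [3] later studied limitations of the VRE for nearly independent variables and proposed a modified index.

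**3.2. Cross Validation.** Related criteria that leave out entries or variables are studied in refs 4–6. The closest sampling theorem known to us is that of Zeng, Xia, and Zhang [7], whose double cross validation leaves out both samples and sensors. They allow dependent and non-Gaussian noise. They require signal eigenvalues of order $m$ and search over a fixed number of components.

One of their two alternative noise assumptions bounds the largest sample noise eigenvalue by $2\sigma^2$. For white noise this amounts to $c<3-2\sqrt2$, so the constant is implicit there as a sufficient condition for a different criterion. Here no samples are left out, the signal eigenvalues may stay bounded, and all $m$ model orders compete.

**3.3. Eigenvalue Criteria.** Bai, Choi, and Fujikoshi [8] analyze information criteria for equal noise and proportional $m$ and $N$. Fan, Guo, and Zheng [9] threshold corrected correlation eigenvalues. Their theorem covers all positive $c$ and non-Gaussian data, and it assumes $\lambda_q>1+\sqrt c$ and $q=o(m^{1/6})$. Our signal condition is weaker than theirs when $\sigma_{\max}^2<1/2$. Landa and co-workers [10, 11] rescale the data to equalize the noise before thresholding. These results concern other selection rules and do not locate the minimum of eq 3.

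## 4. Consistency of the Sample VRE

Put

$$\rho=\sqrt2-1,\qquad c_*=\rho^2=3-2\sqrt2,\qquad \theta_*(c)=\frac{1-c+\sqrt{1-6c+c^2}}2\quad(c\le c_*).$$

**4.1. Equal Noise Variances.** We first treat the case in which the thresholds can be computed exactly.

**Theorem 1.** *Assume eqs 1 and 2, with $\Psi=\sigma^2I$ and $\bar\lambda_q/\sigma^2\to\theta\in(\sqrt c,\infty]$. For either the covariance-based or the correlation-based VRE, the following hold whp.*

*(1) If $c<c_*$ and $\theta>\theta_*(c)$, then $\hat l=q$.*

*(2) If $c<c_*$ and $\theta<\theta_*(c)$, then $\hat l<q$.*

*(3) If $c>c_*$, then $\hat l\ge(p_c-o(1))m$, where*

$$p_c=\int_2^{(1+\sqrt c)^2}\frac{\sqrt{4c-(x-1-c)^2}}{2\pi cx}\,dx>0.$$

Appendix B contains the proof. Two remarks follow.

(1) The assumption $\theta>\sqrt c$ is the usual condition for a signal eigenvalue to separate from the noise eigenvalues [12, 13]. The threshold $\theta_*$ equals 1 at $c=0$, in agreement with ref 2, and decreases to $\sqrt2-1$ at $c_*$.

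(2) The guarantee against overestimation in ref 2 survives sampling below $c_*$. Above $c_*$ it fails by a number of components proportional to $m$, however strong the signal is.

**4.2. Unequal Noise Variances.** Unequal noise can spread the residual eigenvalues over many orders of magnitude. Nevertheless, it does not lower the critical ratio.

**Theorem 2.** *Assume eqs 1 and 2 with $c<c_*$, and use the correlation-based VRE. The noise variances are arbitrary positive numbers.*

*(1) If $\liminf\lambda_q/\sigma_{\max}^2>(1+\sqrt c)^2$, then whp*

$$\mathrm{VRE}(l)-\mathrm{VRE}(q)\ge\frac\eta3\sum_{j=q+1}^ld_j\qquad\text{for all }q<l<m,$$

*where $\eta=\min\{1/60,(\rho-\sqrt c)/3\}$. In particular, $\hat l\le q$.*

*(2) If $\liminf\lambda_q/\sigma_{\max}^2>2$, then whp $\hat l=q$.*

*(3) For every $c<c_*$, part 2 is false if 2 is replaced by a smaller constant. Its conclusion also fails for every $c\in(c_*,1)$, even for some models with $\lambda_q/\sigma_{\max}^2\to\infty$.*

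The same proof gives a statement in the deterministic setting of ref 2.

**Corollary.** *For every $\varepsilon>0$ there is a $\delta_0>0$ with the following property. Let $R=\bar S+\Psi$ be a correlation matrix as in Section 2.1, with $\lambda_q\ge(2+\varepsilon)\sigma_{\max}^2$ and $q^2\gamma\le\delta_0$. Then the VRE computed from $R$ has its unique global minimum at $q$.*

Both proofs are in Appendix C. In the corollary, small leverage replaces the first condition of eq 5. The signal condition is the small-leverage form of the second, since the proof shows that $\lambda_{q+1}/\sigma_{\max}^2\to1$ as $q^2\gamma\to0$.

The argument in ref 2 requires every sensor to be reconstructed worse when a noise component is added. With unequal noise, a quiet sensor may be reconstructed better. We therefore bound the change at each sensor by an expression that can be negative but has a positive sum over the sensors. The bound comes from an inequality in the plane (Lemma 1). It applies even when the noise eigenvectors concentrate on single sensors.

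## 5. Three Case Studies

All three cases are analytical and use correlation-based PCA.

**5.1. One Source and Identical Sensors.** Let $\bar S=\frac12\mathbf 1\mathbf 1^T$ and $\Psi=\frac12I$. Then $q=1$, $\gamma=1/m$, and $\theta=\infty$. By Theorem 1, the VRE selects one PC whp when $N=6m$. When $N=5m$, it selects a number proportional to $m$.

**5.2. One Source and Sensors of Mixed Quality.** Choose any $\sigma_i^2\in(0,1/2]$, and let $\bar S=aa^T$ with $a_i^2=1-\sigma_i^2$. Then $\gamma\le2/m$ and $\lambda_1\ge m/2$, so Theorem 2 gives $\hat l=1$ whp for every $c<c_*$. If two sensors have noise variance $1/2$ and two have $e^{-m}$, both numbers are residual eigenvalues of $R$. Equation 6 then fails by an exponentially large factor.

**5.3. A Weak Source on Noisy Sensors.** Let $c<c_*$, fix $\beta\in((1+\sqrt c)^2,2)$, and put $k=\lfloor\sqrt m\rfloor$. Let $\bar S$ be block diagonal with blocks

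$$\frac{\beta-1}{k}\mathbf 1_k\mathbf 1_k^T\qquad\text{and}\qquad\Big(1-\frac1m\Big)\mathbf 1_{m-k}\mathbf 1_{m-k}^T,$$

and let $\sigma_i^2=1-\bar S_{ii}$. Then $q=2$, $\gamma=1/k$, and $\lambda_2/\sigma_{\max}^2\to\beta$. Appendix C shows that $\mathrm{VRE}(2)-\mathrm{VRE}(1)\to2-\beta>0$ in probability, so the weak source is missed.

## 6. Conclusions

Under independent Gaussian noise and small leverage, the correlation-based VRE is consistent when there are more than $3+2\sqrt2$ samples per sensor and $\lambda_q$ exceeds $2\sigma_{\max}^2$, each by a fixed factor. The noise variances need not be comparable, and neither constant can be lowered.

The results do not cover the boundary values, correlated or non-Gaussian noise, or the covariance-based VRE with unequal noise. For models with large leverages, the conditions of ref 2 remain the applicable ones. The sharpness proved here concerns the VRE itself. Other rules can detect the equal-noise signals with $\sqrt c<\theta<\theta_*(c)$ that it misses.

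## Nomenclature

- $c$ = limit of $m/N$
- $d_j,\ \lambda_j$ = eigenvalues of the sample and exact matrices
- $q,\ \hat l$ = true and selected numbers of PCs
- $r_{il}$ = diagonal entry of the residual projector
- $u_{il}$ = reconstruction error variance of sensor $i$
- $\gamma$ = maximum leverage
- $\Psi$ = noise covariance matrix

## Appendix A. Four Lemmas

**A.1. Preliminaries.** Estimates on random quantities hold whp, and all $o(\cdot)$ and $O(\cdot)$ terms are uniform in $i$ and $l$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm.

Let $n=N-1$. Express the centered data in an orthonormal basis of $\mathbf 1_N^\perp$ whose first $q$ vectors span the centered signals. This gives

$$C=Y^TY=LL^T+B,\qquad Y=\begin{pmatrix}L^T\\ ZT^{1/2}\end{pmatrix},\qquad B=T^{1/2}Z^TZT^{1/2},$$

$$L=D^{-1/2}\bar L+T^{1/2}G^T,\qquad T=D^{-1}\Psi=\mathrm{diag}(\tau_i),\qquad \bar L\bar L^T=\bar S.$$

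Here $G$ is $q\times m$, $Z$ is $(n-q)\times m$, and all their entries are independent $N(0,1/n)$. The matrix $D$ is $I$ for covariance-based PCA and $\mathrm{diag}(\hat S_{ii})$ for correlation-based PCA.

The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [14]. Two facts follow.

**(F1)** The singular values of $Z$ lie within $\sqrt c+o(1)$ of 1, and its columns $z_i$ have norm $1+o(1)$. Also $\|G\|\le1$, and the columns of $G$ have squared norm $O((q+\log m)/m)$.

**(F2)** On a nonrandom subspace of dimension $k=o(N)$, uniformly $v^T\hat Sv=(1+o(1))v^TSv$. Also $D=I+o(1)$.

For F2, take a basis $V_0$ of the subspace with $V_0^TSV_0=I$. Then $V_0^T\hat SV_0-I$ is a centered Wishart matrix plus two Gaussian cross terms. Each has norm $O(\sqrt{(k+\log m)/n})$, except with probability $O(m^{-2})$. A union bound over the coordinate axes gives the claim for $D$.

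Let $\tau=\max_i\tau_i$, and let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $B$. Interlacing and F1 give

$$d_{j+q}\le\mu_j\le d_j,\qquad (1-o(1))\tau\le\mu_1\le\big((1+\sqrt c)^2+o(1)\big)\tau. \tag{7}$$

For $z>\mu_1$, the law of inertia applied to $C-zI=LL^T-(zI-B)$ gives

$$d_q\ge z\iff L^T(zI-B)^{-1}L\succeq I. \tag{8}$$

**A.2. An Inequality in the Plane.** For vectors $f\ne0$ and $g$, define

$$\pi_f(g)=(s,y),\qquad s=\langle f,g\rangle/\|f\|,\qquad y=(\|g\|^2-s^2)^{1/2}.$$

The triangle inequality for angles gives

$$\|\pi_f(g)-\pi_{f'}(g)\|\le\|g\|\,\Big\|\frac f{\|f\|}-\frac{f'}{\|f'\|}\Big\|. \tag{9}$$

**Lemma 1.** *Let $0<r\le1$, $h=1-r$, and $A\ge0$. Suppose that $\langle f,f-g\rangle=r\|f-g\|^2$ and $\|\pi_f(g)-(0,A)\|\le\rho A$. Then*

$$\|f-g\|^2-\|f\|^2\ge(2hr+h^2/30)\|f\|^2-2r^2A^2.$$

*Proof.* Scale so that $\|f\|=1$. Put $w=\|g\|^2$, $\phi=w-2s$, and $\Phi=\phi-2hr+2r^2A^2$. We must show that $\Phi\ge h^2/30$. The first hypothesis reads

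$$r\phi=h-s,\qquad\text{or equivalently}\qquad rw=h+(r-h)s. \tag{10}$$

The second reads $w+(1-\rho^2)A^2\le2Ay$. Squaring it gives

$$\big(w-(1+\rho^2)A^2\big)^2\le4A^2(\rho^2A^2-s^2).$$

Thus the quadratic $\rho A^2t^2-(w-(1+\rho^2)A^2)t+\rho A^2-s^2/\rho$ is nonnegative for all real $t$. (If $A=0$, then $g=0$ and the quadratic vanishes.) Since $\rho^2=1-2\rho$, this says

$$\big(2t+\rho(1-t)^2\big)A^2\ge tw+s^2/\rho. \tag{11}$$

*Case $r\ge3/8$.* Take $t=r-h$ and $\chi=t+2\rho h^2$. The left side of eq 11 is $2\chi A^2$. We have $\chi\le r$. Also $\chi>0.07$, because $\chi$ decreases in $h$ and $h\le5/8$. By eqs 10 and 11,

$$\begin{aligned}\chi r\Phi&\ge\chi(h-s)-2\chi hr^2+r^2t(h+ts)+r^3s^2/\rho\\&=r^3s^2/\rho-h(4r^3-\rho^2h)s+h^2(2r^2-\rho^2h-4\rho hr^2)\\&\ge\rho^2h^2r^2\Big(2-\frac{\rho^2h}{r^2}-\frac{\rho^3h^2}{4r^5}\Big).\end{aligned}$$

The last line is the minimum over $s$. The bracket increases in $r$, and at $r=3/8$ it exceeds $2-0.763-0.936>0.3$. Hence $\Phi\ge0.3\rho^2h^2\ge h^2/30$.

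*Case $r<3/8$.* Taking $t=0$ and $t=-\rho$ in eq 11 gives $A^2\ge s^2/\rho^2$ and $w\ge s^2/\rho^2$. Suppose that $\Phi<h^2/30$. Then $\phi<2hr+h^2/30$, so eq 10 gives

$$s>h(1-2r^2-rh/30)>0.71h>0.44.$$

Therefore $\phi\ge s(s/\rho^2-2)>0.24$. On the other hand, maximizing a quadratic in $r$ gives

$$\phi<2hr-\frac{2r^2s^2}{\rho^2}+\frac1{30}\le\frac{\rho^2h^2}{2s^2}+\frac1{30}<0.21.$$

This is a contradiction. QED

**A.3. Gaussian Noise Satisfies the Disc Condition.** The next proof adapts the comparison argument for extreme singular values [14, 15].

**Lemma 2.** *Under eq 2, whp, for every $i$ and every $a\in\mathbb R^m$ with $a_i=0$,*

$$\|\pi_{z_i}(Za)-(0,\|a\|)\|\le(\sqrt c+o(1))\|a\|.$$

*Proof.* Condition on $z_i$ and rotate it onto the first axis. For a unit vector $a\in\mathbb R^{m-1}$, the point $\pi_{z_i}(Za)$ becomes $(\zeta^Ta,\|Z'a\|)$. The vector $\zeta$ and the $(n-q-1)\times(m-1)$ matrix $Z'$ have independent $N(0,1/n)$ entries.

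Fix a unit vector $\omega\in\mathbb R^2$. For unit vectors $a$ and $b$, define

$$X_{ab}=\omega_1\zeta^Ta+\omega_2b^TZ'a,\qquad X'_{ab}=\omega_1\zeta^Ta+\omega_2(g_1^Ta+g_2^Tb),$$

where $g_1,g_2$ are further independent vectors with $N(0,1/n)$ entries. The increments of $X$ have variances at most those of $X'$, with equality when $a$ is held fixed. Under these conditions, the Sudakov–Fernique and Gordon inequalities [14, 15] state that

$$E\max_{a,b}X\le E\max_{a,b}X',\qquad E\max_a\min_bX\le E\max_a\min_bX'.$$

Use the first if $\omega_2\ge0$ and the second otherwise. In both cases,

$$F_\omega=\max_a\{\omega_1\zeta^Ta+\omega_2(\|Z'a\|-1)\}$$

satisfies

$$EF_\omega\le E\|\omega_1\zeta+\omega_2g_1\|+\omega_2(E\|g_2\|-1)\le\sqrt c+o(1).$$

The function $F_\omega$ is 1-Lipschitz in $(\zeta,Z')$. It therefore exceeds its mean by $n^{-1/4}$ with probability at most $e^{-\sqrt n/2}$. Take a union bound over the $m$ sensors and $n$ equally spaced directions $\omega$. The length of a plane vector is at most its largest projection on these directions divided by $\cos(\pi/n)$. QED

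**A.4. The Effect of the Signal.** The next two lemmas assume that, for some fixed $\varepsilon>0$, whp

$$d_q\ge(1+\varepsilon)\mu_1. \tag{12}$$

Write $Q=Q_q$ and $P=I-Q$. For $l>q$, write $\Pi_l=Q-Q_l$ and $\Lambda_l=\sum_{q<j\le l}d_j$. Put $a_{il}=Q_l\xi_i/r_{il}$. This vector has $i$th entry 1, and $u_{il}=\|Ya_{il}\|^2$. Finally, put

$$\nu_i=\|L^Ta_{iq}\|^2+\|T^{1/2}(a_{iq}-\xi_i)\|^2.$$

If $\tilde z_i$ denotes $z_i$ preceded by $q$ zeros, then

$$\|Ya_{iq}-\sqrt{\tau_i}\,\tilde z_i\|^2\le\max(1,\|Z\|^2)\,\nu_i. \tag{13}$$

**Lemma 3.** *Under eqs 2 and 12, whp,*

$$r_{iq}=1-o(1),\qquad \nu_i=o(\tau),\qquad u_{iq}=\tau_i+o(\tau), \tag{14}$$

$$\|L^T\Pi_l\|_F^2+\sum_i(\Pi_l)_{ii}\,\nu_i=o(\Lambda_l)\qquad(q<l<m). \tag{15}$$

*Proof.* Put $\gamma_1=\gamma+(q+\log m)/m$ and $\gamma_2=\gamma_1\log m$. Equation 2 and $\gamma\ge q/m$ imply $q^3/m\to0$, and hence $q(q+\log m)\gamma_1\to0$. We can therefore choose integers $J$ with

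$$J/q\to\infty,\qquad J^2\gamma_1\to0,\qquad J\gamma_2\to0.$$

In particular, $q+J=o(m)$.

*Step 1: leverage of $L$.* By Weyl's inequality, $L^TL\succeq(d_q-\mu_1)I\succeq\varepsilon\mu_1I$. So $K=(L^TL)^{-1/2}$ has norm $O(\tau^{-1/2})$, and $U=LK$ has orthonormal columns. By F1 and F2, the matrix $\bar LK=D^{1/2}(U-T^{1/2}G^TK)$ has norm $O(1)$. Its columns lie in the range of $\bar S$, so its rows have norm $O(\sqrt\gamma)$. The bound on the columns of $G$ now gives

$$\max_i\|\xi_i^TU\|^2=O(\gamma_1). \tag{16}$$

*Step 2: random signs.* Multiplying the columns of $Z$ by independent random signs preserves the joint law of $(G,Z)$ and leaves $D,T,L$ unchanged. It replaces $B$ by $\Xi B\Xi$, where $\Xi$ is the diagonal matrix of signs. (Sign invariance is used for a different selection rule in ref 16.)

Fixed vectors $b_k$ with independent signs satisfy [17]

$$\Pr\Big\{\Big\|\sum_k\pm b_k\Big\|>t\Big(\sum_k\|b_k\|^2\Big)^{1/2}\Big\}\le2e^{-t^2/2}.$$

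Apply this conditionally, with $b_k=(B^p)_{ik}\,\xi_k^TU$ and $t^2=4\log m+2p$. A union bound gives, for all $i$ and all integers $p\ge0$,

$$\|\xi_i^TB^pU\|=O\big(\mu_1^p\sqrt{\gamma_1(\log m+p)}\big). \tag{17}$$

Let $\mathcal E$ project onto the first $q+J$ eigenvectors of $B$. The average of $\|\mathcal EU\|_F^2$ over the signs is $\sum_k\mathcal E_{kk}\|\xi_k^TU\|^2=O(J\gamma_1)$. Markov's inequality gives

$$\sqrt J\,\|\mathcal EU\|_F=o(1). \tag{18}$$

*Step 3: leverage of the sample PCs.* Let $V=(v_1,\dots,v_q)$, $\Omega=\mathrm{diag}(d_1,\dots,d_q)$, and $W=L^TV$. The eigenvalue equation is $LW=V\Omega-BV$. Thus $V-BV\Omega^{-1}=UM$ with $\|M\|\le2$, and iteration gives

$$V=\sum_{p\ge0}B^pUM\Omega^{-p}.$$

By eqs 12 and 17, $\|\xi_i^TV\|=O(\sqrt{\gamma_2})$ and $\|\xi_i^TBV\|=O(\tau\sqrt{\gamma_2})$. In particular, $P_{ii}=O(\gamma_2)$.

Next, $W^TW=\Omega-V^TBV\succeq\varepsilon\mu_1I$ and $QL=-(BV-VV^TBV)W^{-1}$. Hence $\|L^TQ\xi_i\|^2=O(\gamma_2\tau)$. Since $a_{iq}-\xi_i=-(P\xi_i-P_{ii}\xi_i)/r_{iq}$,

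$$\nu_i\le\frac{\|L^TQ\xi_i\|^2+(PTP)_{ii}}{r_{iq}^2}=O(\gamma_2\tau). \tag{19}$$

Together with eq 13, this proves eq 14. Applying $d_{q+1}\ge r_{iq}u_{iq}$ to a sensor with $\tau_i=\tau$ also gives

$$\Lambda_l\ge d_{q+1}\ge(1-o(1))\tau. \tag{20}$$

*Step 4: signal in the residual PCs.* Fix $q<j\le q+J$. Write $v=v_j$, $d=d_j$, and $w=L^Tv$, so that $Lw=(dI-B)v$. For a function $\varphi$, write $\langle\varphi(\mu)\rangle=v^T\varphi(B)v$. Equation 8 at $z=d_q$ gives

$$\langle d-\mu\rangle=\|w\|^2\le\Big\langle\frac{(d-\mu)^2}{d_q-\mu}\Big\rangle.$$

Because $d<d_q$, this is equivalent to $\langle(d-\mu)/(d_q-\mu)\rangle\le0$. Separating positive and negative parts yields

$$\|w\|^2\le\langle(d-\mu)_+\rangle\le\frac{d_q}{d_q-\mu_1}\langle(\mu-d)_+\rangle.$$

By eq 7, every eigenvector of $B$ with eigenvalue above $d$ lies in the range of $\mathcal E$. Therefore

$$\langle(\mu-d)_+\rangle\le\|\mathcal E(B-dI)v\|=\|\mathcal ELL^Tv\|.$$

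Also $\|LL^TQ\|=\|(C-B)Q\|\le2\mu_1$ and $LL^T=UU^TLL^T$. Sum over $j$, and use the Cauchy–Schwarz inequality and eq 18:

$$\sum_{j=q+1}^{q+J}\|L^Tv_j\|^2\le(1+\varepsilon^{-1})\,2\mu_1\sqrt J\,\|\mathcal EU\|_F=o(\tau). \tag{21}$$

*Step 5: all model orders.* If $l\le q+J$, then $\sum_i(\Pi_l)_{ii}\le J$, and eq 15 follows from eqs 19–21.

Now let $l>q+J$, and put $d'=d_{q+J+1}$. The matrix $L^TQ_{q+J}$ has rank at most $q$ and squared norm at most $d'$. With eq 21, this gives

$$\|L^TQ\|_F^2\le o(\tau)+qd'.$$

By F1, $C\succeq B\succeq((1-\sqrt c)^2-o(1))T$. So all but the $q+J$ largest $\tau_i$ are $O(d')$, and

$$\mathrm{tr}(PTP)=\sum_i\tau_iP_{ii}=O(J\gamma_2\tau)+O(qd').$$

By the inequality in eq 19, the left side of eq 15 is thus $o(\tau)+O(qd')$. This is $o(\Lambda_l)$ by eq 20 and $\Lambda_l\ge Jd'$. QED

**A.5. The Bound for One Sensor.** Let $c<c_*$, let $\eta$ be as in Theorem 2, and define $\|v\|_*^2=v^TTv+\|L^Tv\|^2$. By F1, $\|Z\|\le\sqrt2-2\eta$. Hence

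$$\|Z\|^2\le2-2\eta,\qquad \|Yv\|^2\le(2-2\eta)\|v\|_*^2\quad\text{for all }v. \tag{22}$$

**Lemma 4.** *Assume eqs 2 and 12 with $c<c_*$. Put $h=(\Pi_l)_{ii}/r_{iq}$ and $p=\Pi_l\xi_i/r_{iq}$. Then whp, for all $i$ and all $q<l<m$,*

$$u_{il}-u_{iq}\ge(2-\eta)\tau_ih-(2-2\eta)\|p\|_*^2-200\,\eta^{-2}h\nu_i. \tag{23}$$

*Proof.* We may assume $r_{il}>0$. Put $r=1-h=r_{il}/r_{iq}$ and $\delta=\eta/10$.

Suppose first that $\nu_i>\delta^2\tau_i$. The identity $u_{iq}=r^2u_{il}+\|Yp\|^2$ and eq 22 give $u_{il}-u_{iq}\ge-(2-2\eta)\|p\|_*^2$. The other two terms on the right of eq 23 have a nonpositive sum, so the claim holds.

Suppose now that $\nu_i\le\delta^2\tau_i$. Put $\alpha=a_{iq}-a_{il}$, $f=Ya_{iq}$, and $g=Y\alpha$. Then $\|f\|^2=u_{iq}$ and $\|f-g\|^2=u_{il}$. Since $QCQ_l=Q_lCQ_l$, we also have $\langle f,f-g\rangle=ru_{il}$. This is the first hypothesis of Lemma 1.

The $i$th entry of $\alpha$ is zero. Lemma 2 is uniform in $a$, so it applies to the random vector $a=T^{1/2}\alpha$. Write $\pi_{z_i}(Za)=(s,y)$ and $\ell=\|L^T\alpha\|$. Then

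$$\pi_{\tilde z_i}(g)=\big(s,\sqrt{y^2+\ell^2}\big),\qquad \|\alpha\|_*=\sqrt{\|a\|^2+\ell^2}.$$

The two square roots differ by at most $|y-\|a\||$. Hence

$$\|\pi_{\tilde z_i}(g)-(0,\|\alpha\|_*)\|\le(\sqrt c+o(1))\|\alpha\|_*.$$

Equation 13 gives $\|f-\sqrt{\tau_i}\tilde z_i\|\le\sqrt2\,\delta\sqrt{\tau_i}$. Thus $\|f\|^2\ge(1-4\delta)\tau_i$, and the unit vectors along $f$ and $\tilde z_i$ are within $3\delta$ of each other. By eq 9 and $\|g\|\le\sqrt2\|\alpha\|_*$,

$$\|\pi_f(g)-(0,\|\alpha\|_*)\|\le(\sqrt c+\eta/2)\|\alpha\|_*.$$

With $A=(1-\eta)\|\alpha\|_*$, it follows that

$$\|\pi_f(g)-(0,A)\|\le(\sqrt c+3\eta/2)\|\alpha\|_*\le\rho A.$$

Lemma 1 now gives

$$u_{il}-u_{iq}\ge(1-4\delta)\tau_i(2hr+h^2/30)-2(1-\eta)^2r^2\|\alpha\|_*^2. \tag{24}$$

We have $r\alpha=p-ha_{iq}$, and therefore

$$\begin{pmatrix}L^Tr\alpha\\T^{1/2}r\alpha\end{pmatrix}=\begin{pmatrix}L^Tp\\T^{1/2}(p-h\xi_i)\end{pmatrix}-h\begin{pmatrix}L^Ta_{iq}\\T^{1/2}(a_{iq}-\xi_i)\end{pmatrix}.$$

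The $i$th entry of $p$ is $h$, so the two terms on the right have squared norms $\|p\|_*^2-h^2\tau_i$ and $h^2\nu_i$. Consequently,

$$r^2\|\alpha\|_*^2\le\frac{\|p\|_*^2-h^2\tau_i}{1-\eta}+\frac{h^2\nu_i}\eta.$$

Substitute this in eq 24. Since $\eta\le1/60$, we have $2hr+h^2/30+2(1-\eta)h^2\ge2h$. Also $2hr+h^2/30\le2h$. We obtain

$$u_{il}-u_{iq}\ge(2-8\delta-2\delta^2/\eta)\tau_ih-(2-2\eta)\|p\|_*^2.$$

Finally, $8\delta+2\delta^2/\eta=0.82\eta<\eta$. QED

## Appendix B. Proof of Theorem 1

Measure all variances and eigenvalues in multiples of $\sigma^2$, so that $\tau_i=1+o(1)$.

*The limit of $d_q$.* This limit is known for finitely many signals [12, 13]. We repeat the standard argument to cover growing $q$ and unbounded signals. By F2, the two scalings change eigenvalues only by factors $1+o(1)$, so we may take $D=I$ for this step.

Then $B$ is orthogonally invariant and independent of $L$. Its spectrum tends to the Marchenko–Pastur law [18], whose density is the integrand in Theorem 1 (the law is a point mass at 1 if $c=0$). For fixed $z>(1+\sqrt c)^2$, we have $m^{-1}\mathrm{tr}(zI-B)^{-1}\to H(z)$, where

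$$H\big((1+t)(1+c/t)\big)=1/(t+c)\qquad(t>\sqrt c).$$

Given the eigenvalues of $B$, each entry of $U^T(zI-B)^{-1}U$ has variance $O(1/m)$. Since $q^2/m\to0$, this matrix is $H(z)I+o(1)$ in norm.

Moreover, $GG^T=cI+o(1)$, and $G$ has norm $o(1)$ on the range of $\bar S$. For unit vectors $w$, therefore,

$$\|Lw\|^2=\|\bar Lw\|^2+c+o(1)(1+\|\bar Lw\|).$$

So the smallest eigenvalue of $L^TL$ tends to $\theta+c$. Equation 8 gives, in probability,

$$d_q\to(1+\theta)(1+c/\theta)>(1+\sqrt c)^2. \tag{25}$$

Thus eq 12 holds, and Lemma 3 gives $r_{iq}=1-o(1)$ and $u_{iq}=1+o(1)$. For $c<c_*$ and $\theta>\sqrt c$, the limit in eq 25 is above 2 when $\theta>\theta_*$ and below 2 when $\theta<\theta_*$.

*No overestimation for $c<c_*$.* For correlation-based PCA this follows from eq 26 in Appendix C, which uses only Lemmas 3 and 4. For covariance-based PCA the weights in eq 3 vary, so we prove the comparison for every sensor.

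Given $L$, the law of $C$ is invariant under rotations that fix the range of $L$ pointwise. In computing the law of $L^T\Pi_l\xi_i$, we may therefore replace $(I-UU^T)\xi_i$ by a vector of the same length with an independent uniform direction in the orthogonal complement of that range. The matrix $L^T\Pi_l$ has rank at most $q$ and squared norm at most $d_{q+1}\le2$. Concentration on the sphere, eq 16, and a union bound over the pairs $(i,l)$ give

$$\|L^T\Pi_l\xi_i\|^2=O(\gamma_1)=o(1).$$

Put $\Delta=(\Pi_l)_{ii}$. Since $T=I$, eqs 14 and 23 give

$$u_{il}-u_{iq}\ge(\eta-o(1))\Delta-o(1).$$

This is positive if $\Delta>\eta$. If $\Delta\le\eta$, use the second form of eq 4 with $d_{q+1}\le2-2\eta$. Its numerator is at least $(\eta-o(1))\Delta$. Hence $u_{il}\ge u_{iq}$ for every $i$, strictly when $\Delta>0$. This proves $\mathrm{VRE}(l)>\mathrm{VRE}(q)$ for all $l>q$.

*Part 1.* If $\theta>\theta_*$, then $d_q>2\max_iu_{iq}$. For $l<q$, the first form of eq 4 gives

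$$u_{iq}-u_{il}\le(r_{il}-r_{iq})(2u_{iq}-d_q)/r_{il}^2\le0,$$

with strict inequality for some $i$. So $\mathrm{VRE}(l)>\mathrm{VRE}(q)$, and $\hat l=q$.

*Part 2.* If $\theta<\theta_*$, eq 4 gives

$$u_{iq}-u_{i,q-1}=v_{iq}^2\,(2+o(1)-d_q)/r_{i,q-1}^2\ge0,$$

with strict inequality for some $i$. So $\mathrm{VRE}(q-1)<\mathrm{VRE}(q)$, and $\hat l<q$.

*Part 3.* Fix $z\in(2,(1+\sqrt c)^2)$, and let $l_z$ be the number of $d_j$ above $z$. By eq 7, $l_z/m$ tends to the Marchenko–Pastur mass of $(z,\infty)$, which lies in $(0,1)$. As in part 1, no $l<q$ is a minimizer.

Suppose that $q\le l<l_z$ and that $u_{il}\le u_{iq}$ for all $i$. Then $d_{l+1}>2u_{il}$. This forces $r_{i,l+1}>0$, since otherwise $u_{il}=d_{l+1}/r_{il}\ge d_{l+1}$. The second form of eq 4 now gives $u_{i,l+1}\le u_{il}$, strictly for some $i$.

By induction, the VRE decreases strictly from $q$ to $l_z$. Thus $\hat l\ge l_z$. Letting $z$ decrease to 2 completes the proof. QED

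## Appendix C. Proofs of Theorem 2 and the Corollary

*Summing over the sensors.* Assume eq 12 and $c<c_*$. For correlation-based PCA, $C_{ii}=1$, so the VRE is the plain sum of the $u_{il}$. Write $h_i$ and $p_i$ for the quantities in Lemma 4. Since $\mathrm{tr}(\Pi_lT\Pi_l)=\mathrm{tr}(T\Pi_l)$, eq 14 gives

$$\sum_i\tau_ih_i\ge\mathrm{tr}(T\Pi_l),\qquad \sum_i\|p_i\|_*^2\le(1+o(1))\big(\mathrm{tr}(T\Pi_l)+\|L^T\Pi_l\|_F^2\big).$$

The same trace appears in both sums, which is why the ratios of the noise variances drop out. Summing eq 23 and using eq 15 gives

$$\mathrm{VRE}(l)-\mathrm{VRE}(q)\ge(\eta-o(1))\,\mathrm{tr}(T\Pi_l)-o(\Lambda_l).$$

By eqs 22 and 15, $\Lambda_l=\sum_{q<j\le l}\|Yv_j\|^2\le2\,\mathrm{tr}(T\Pi_l)+o(\Lambda_l)$. Therefore

$$\mathrm{VRE}(l)-\mathrm{VRE}(q)\ge(\eta/2-o(1))\Lambda_l\ge\eta\Lambda_l/3\qquad(q<l<m). \tag{26}$$

*Part 1.* Apply F2 to the span of the first $q$ eigenvectors of $R$. This gives $d_q\ge(1-o(1))\lambda_q$ and $\tau=(1+o(1))\sigma_{\max}^2$. The hypothesis and eq 7 then imply eq 12, so eq 26 holds.

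*Part 2.* Since $(1+\sqrt c)^2<2$, part 1 excludes $l>q$. By eq 14 and the hypothesis, $d_q>2\max_iu_{iq}$. Equation 4 then excludes $l<q$, exactly as in part 1 of Appendix B.

*Part 3.* For $c>c_*$, apply Theorem 1 to the model of Section 5.1.

For $c<c_*$, use the model of Section 5.3. It satisfies the hypothesis of part 1, so Lemma 3 applies. Write $Y=Y_1+Y_2$, where $Y_1$ is the scaled signal of the second block. Then $Y_1$ has rank one and $\|Y_1\|\to\infty$. By F2, the first $k$ columns of $Y_2$ form a matrix of norm $\sqrt\beta+o(1)$. By F1, its remaining columns form a matrix of norm $o(1)$. Hence $d_2\le\|Y_2\|^2\le\beta+o(1)$. Since also $d_2\ge(1-o(1))\lambda_2$, we have $d_2\to\beta$.

Let $y_2=Yv_2/\sqrt{d_2}$. Both $\|Y_1v_2\|$ and $\|Y_1^Ty_2\|$ are at most $\sqrt{d_2}+\|Y_2\|=O(1)$. Because $Y_1$ has rank one,

$$|y_2^TY_1v_2|=\frac{\|Y_1v_2\|\,\|Y_1^Ty_2\|}{\|Y_1\|}=o(1).$$

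Thus $\|Y_2v_2\|\ge\sqrt\beta-o(1)$. It follows that $v_2$ has squared norm $1-o(1)$ on the first block, where $\tau_i=1+o(1)$. Equations 4 and 14 give

$$\mathrm{VRE}(2)-\mathrm{VRE}(1)=\sum_iv_{i2}^2(2\tau_i-d_2)+o(1)=2-\beta+o(1).$$

So $\hat l\ne q$ whp, and $\beta$ can be arbitrarily close to 2. QED

*Proof of the Corollary.* If the corollary failed, there would be a sequence of counterexamples with $q^2\gamma\to0$. Apply the preceding argument with

$$C=R,\qquad L=\bar L,\qquad Z=I,\qquad B=T=\Psi,\qquad c=0.$$

Equation 12 holds by hypothesis, and Lemma 2 holds with radius zero. Since $B$ is diagonal, we can take $\mathcal E$ to be a coordinate projector. Then

$$\|\xi_i^TB^pU\|\le\tau^p\sqrt\gamma,\qquad \|\mathcal EU\|_F^2\le(q+J)\gamma.$$

These bounds replace Steps 1 and 2 of Lemma 3, with $\gamma_1=\gamma_2=\gamma$ and with $J$ chosen so that $J/q\to\infty$ and $J^2\gamma\to0$. The remaining steps, Lemma 4, and the derivation of eq 26 are deterministic. Together with eq 4 for $l<q$, they show that $q$ is eventually the unique minimizer. This contradicts the choice of the sequence. QED

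## Literature Cited

(1) Qin, S. J.; Dunia, R. Determining the number of principal components for best reconstruction. *J. Process Control* **2000**, *10*, 245–250.

(2) Valle, S.; Li, W.; Qin, S. J. Selection of the number of principal components: the variance of the reconstruction error criterion with a comparison to other methods. *Ind. Eng. Chem. Res.* **1999**, *38*, 4389–4401.

(3) Mnassri, B.; El Adel, E. M.; Ouladsine, M. Analysis and comparison of an improved unreconstructed variance criterion to other criteria for estimating the dimension of PCA model. *J. Process Control* **2016**, *44*, 207–223.

(4) Bro, R.; Kjeldahl, K.; Smilde, A. K.; Kiers, H. A. L. Cross-validation of component models: a critical look at current methods. *Anal. Bioanal. Chem.* **2008**, *390*, 1241–1251.

(5) Josse, J.; Husson, F. Selecting the number of components in principal component analysis using cross-validation approximations. *Comput. Stat. Data Anal.* **2012**, *56*, 1869–1879.

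(6) Saccenti, E.; Camacho, J. On the use of the observation-wise k-fold operation in PCA cross-validation. *J. Chemom.* **2015**, *29*, 467–478.

(7) Zeng, X.; Xia, Y.; Zhang, L. Double cross validation for the number of factors in approximate factor models. arXiv:1907.01670, 2019.

(8) Bai, Z.; Choi, K. P.; Fujikoshi, Y. Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Ann. Stat.* **2018**, *46*, 1050–1076.

(9) Fan, J.; Guo, J.; Zheng, S. Estimating number of factors by adjusted eigenvalues thresholding. arXiv:1909.10710, 2019.

(10) Landa, B.; Kluger, Y. The Dyson equalizer: adaptive noise stabilization for low-rank signal detection and recovery. arXiv:2306.11263, 2023.

(11) Landa, B.; Strino, F.; Parisi, F.; Li, R.; Kluger, Y. Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784, 2026.

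(12) Baik, J.; Silverstein, J. W. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* **2006**, *97*, 1382–1408.

(13) Benaych-Georges, F.; Nadakuditi, R. R. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* **2012**, *111*, 120–135.

(14) Davidson, K. R.; Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*; North-Holland: Amsterdam, 2001; Vol. 1, pp 317–366.

(15) Gordon, Y. Some inequalities for Gaussian processes and applications. *Isr. J. Math.* **1985**, *50*, 265–289.

(16) Hong, D.; Sheng, Y.; Dobriban, E. Selecting the number of components in PCA via random signflips. arXiv:2012.02985, 2020.

(17) Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **1994**, *22*, 1679–1706.

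(18) Marchenko, V. A.; Pastur, L. A. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1967**, *1*, 457–483.
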